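# On the sharpness of stability bounds for matrix function indices of unweighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entries of the exponential and the resolvent of an adjacency matrix are standard measures of centrality and communicability. Pozza and Tudisco bounded their variation under a change of edges, in terms of the distance $\delta$ to the modified edges and a convex set $\Omega$ containing the fields of values. They left open how far the bound can be improved. We show that for unweighted networks, as $\delta\to\infty$, the answer is arithmetic. Let $\Lambda$ be the closure of the set of spectral radii of finite graphs. On undirected networks of spectral radius at most $\rho$, the bound is attained up to a constant factor, by inserting one edge, if $\rho/2\in\Lambda$. Otherwise it is too large by a factor exponential in $\delta$. The first case occurs for every $\rho\ge2\sqrt{2+\sqrt5}$ and for only countably many smaller $\rho$. The same dichotomy holds for directed networks of numerical radius at most $\nu$, with the condition $\nu\in\Lambda$. For general $\Omega$, the bound is exponentially too large unless all Laurent coefficients of the exterior conformal map lie in $\Lambda$. If $0$ is in the relative interior of $\Omega$, the bound is attained up to a constant on all large dilates of $\Omega$ exactly when this map is a Laurent polynomial with nonnegative coefficients.

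## 1. Introduction

Many ways of ranking the nodes of a network rest on counting walks. If $A$ is the adjacency matrix and $f$ is a power series with positive coefficients, then $f(A)_{k\ell}$ is a weighted count of the walks from $k$ to $\ell$. It serves as a centrality when $k=\ell$ and as a communicability otherwise, usually with $f$ the exponential or the resolvent [9]. These indices are costly to recompute, so one wants to know in advance how far they can move when some edges change.

Pozza and Tudisco [16] gave such an estimate. Suppose that the fields of values before and after the change lie in a convex set $\Omega$. Let $\delta$ be the distance from $k$ to the modified edges plus the distance from those edges to $\ell$. Then the variation of $f(A)_{k\ell}$ is at most four times the tail, beyond degree $\delta$, of the Faber coefficients of $f$ on $\Omega$. In their experiments the estimate was several orders of magnitude too large, and they asked whether the exponent $\delta+2$ in their main theorem can be raised.

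Their argument belongs to a line of decay bounds based on polynomial approximation [8, 5, 15]. Related bounds cover low-rank updates [3] and Fréchet derivatives [18]. Crouzeix-type inequalities [7, 13] replace the Faber tail by a best approximation error, which for our two functions changes only the constant (see Section 4.1). Sharpness of decay bounds is usually shown on tridiagonal Toeplitz matrices or on the lattice $\mathbb Z$; see [8] and [1, Section 5]. To fit an arbitrary spectral interval, such examples need edge weights. For unweighted graphs, the closest work we know is by Benjamini and Tzalik [4]. They bound the number of shortest paths in terms of the maximum degree, and their bound depends on the parity of that degree.

In this paper we study unweighted networks, with $f$ the exponential or the resolvent. The answer depends on the exterior conformal map $\psi$ of $\Omega$ and on the closure $\Lambda$ of the set of spectral radii of graphs, a set studied by Smith, Hoffman and Shearer [20, 11, 19].

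- If some Laurent coefficient of $\psi$ is not in $\Lambda$, the true worst case is exponentially smaller than the Faber bound (Theorem 5.4). It is then also exponentially smaller than every bound given by uniform polynomial approximation on $\Omega$.
- For intervals and disks centered at $0$ the converse holds, with a single inserted edge (Theorem 5.5). No bound in terms of $\Omega$ and $\delta$ can then gain more than a constant. This settles the question about the exponent for the exponential on these sets (Corollary 5.6).
- For every $\Omega$ with $0$ in its relative interior, the converse holds for all sufficiently large dilates (Theorem 5.8).

The upper bound starts from the diagonal similarity of Combes and Thomas [6] and from the positivity property behind the estimates in [14, 2]. The new step is a rigidity argument: a network that nearly attains the Faber rate must contain, for each Laurent coefficient of $\psi$, a zero-one matrix whose norm is close to that coefficient. The lower bounds use the infinite graphs of Hoffman and Shearer. Schou [17] proved that Shearer's graphs have summable Perron vectors.

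The paper is arranged as follows. Section 2 defines the worst-case variation, and Section 3 explains why integrality matters. Section 4 collects facts on Faber coefficients and on $\Lambda$. Section 5 contains the main results, and Section 6 applies them to common choices of $\Omega$.

## 2. Networks, walks and matrix functions

A *network* $G$ is a finite directed graph with adjacency matrix $A\in\{0,1\}^{N\times N}$. It is undirected if $A=A^T$. Our upper bounds allow loops, and our constructions have none. We write $d_G(i,j)$ for the length of a shortest walk from $i$ to $j$. Distances to and from a set are minima over the set.

Norms are Euclidean, inequalities between vectors or matrices are entrywise, and $e_k$ is a coordinate vector. The coordinate projection onto a set $S$ is $P_S$. The field of values of $A$ is $\mathcal F(A)=\{y^*Ay:\|y\|=1\}$, and the numerical radius $\nu(A)$ is its largest modulus. For $A\ge0$, the number $\nu(A)$ is the spectral radius of $(A+A^T)/2$.

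Throughout, $\Omega\subset\mathbb C$ is compact, convex and symmetric about the real axis, with
$$0\in\Omega,\qquad a:=\max(\Omega\cap\mathbb R)>0 .$$
If $A\ge0$ and $\mathcal F(A)\subset\Omega$, then $\nu(A)\le a$. Hence, for $z>a$,
$$\|A\|\le2a,\qquad (zI-A)^{-1}\ge0,\qquad \|(zI-A)^{-1}\|\le (z-a)^{-1}. \tag{2.1}$$
The function $f$ is always either $\exp$ or $r_\alpha(x)=(1-\alpha x)^{-1}$ with $0<\alpha<1/a$.

Let $\tilde G$ be a second network on the same nodes, with matrix $\tilde A$. The sources and tips of the modified edges form sets $S$ and $T$. These index the nonzero rows and columns of $\tilde A-A$.

**Definition 2.1.** The worst-case variation $\Delta_\delta(f,\Omega)$ is the supremum of $|f(\tilde A)_{k\ell}-f(A)_{k\ell}|$ over all networks $G,\tilde G$, of any size, and all nodes $k,\ell$ such that
$$\mathcal F(A)\cup\mathcal F(\tilde A)\subset\Omega,\qquad d_G(k,S)+d_G(T,\ell)\ge\delta .$$

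The choice $\Omega=[-\rho,\rho]$ gives exactly the undirected networks of spectral radius at most $\rho$. The disk $|\zeta|\le\nu$ gives the networks of numerical radius at most $\nu$.

We write $u_\delta\asymp v_\delta$ if the ratio stays between two positive constants for all large $\delta$. Constants may depend on $\Omega$ and $f$, but never on the networks or on $\delta$.

## 3. Motivations

For $\Omega=[-\rho,\rho]$, the bound of [16] for the exponential has order $(\rho/2)^{\delta+1}/(\delta+1)!$. If weights are allowed, this is easy to attain. Take a path with $\delta+1$ edges of weight $\rho/2$, let $k$ and $\ell$ be its ends, and delete one edge.

Without weights, the factor $\rho/2$ per step must come from a multiplicity of shortest paths. Arrange nodes in layers of sizes $1,n,1,n,\dots$ and join consecutive layers completely. The spectral radius is below $\rho=2\sqrt n$. Two singleton layers at distance $d$ are linked by $n^{d/2}=(\rho/2)^d$ shortest paths, as required.

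For $\rho=3$ we would need $n=9/4$. One might hope to reach this value by mixing layers of different shapes. We shall see that no mixture works for $\rho=3$, although suitable layers exist for every real $\rho\ge4.12$.

## 4. Faber coefficients and spectral radii of graphs

### 4.1. Faber coefficients

Let
$$\psi(w)=\sum_{p\ge-1}c_pw^{-p},\qquad c_{-1}>0,$$
map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$, and let $\phi$ be its inverse. The $c_p$ are real, and $\psi$ maps $(1,\infty)$ increasingly onto $(a,\infty)$. For $j\ge0$, the Faber coefficient $f_j$ is the coefficient of $w^j$ in the Laurent series of $f(\psi(w))$ just outside the unit circle.

Lemma 5.2 of [16] gives
$$\Delta_\delta(f,\Omega)\le\mathcal B_\delta(f,\Omega):=4\sum_{j>\delta}|f_j|. \tag{4.1}$$
The other bounds for adjacency matrices in [16] are obtained by estimating $\mathcal B_\delta$ from above. We say that (4.1) is

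- *sharp* if $\Delta_\delta\asymp\mathcal B_\delta$;
- *exponentially loose* if $\Delta_\delta\le q^\delta\mathcal B_\delta$ for some $q<1$ and all large $\delta$.

**Lemma 4.1.** *We have $\mathcal B_\delta\asymp f_{\delta+1}$. Moreover,*
$$\mathcal B_\delta(r_\alpha,\Omega)\asymp\phi(1/\alpha)^{-\delta},\qquad \mathcal B_\delta(\exp,\Omega)\asymp \frac{c_{-1}^{\,\delta}}{(\delta+1)!}.$$

*Proof.* Put $z=1/\alpha$ and $\tau=\phi(z)$. The function $z/(z-\psi(w))$ vanishes at infinity, and its only singularity in $|w|>1$ is a simple pole at $\tau$. Hence $f_j=z\tau^{-j-1}/\psi'(\tau)$ for the resolvent.

The function $e^{\psi(w)-c_{-1}w}=\sum_{p\ge0}g_pw^{-p}$ is bounded on $|w|>1$. So the $g_p$ are bounded, and $g_0=e^{c_0}$. For the exponential we get
$$f_j=\sum_{p\ge0}g_p\frac{c_{-1}^{\,j+p}}{(j+p)!}=\bigl(e^{c_0}+O(1/j)\bigr)\frac{c_{-1}^{\,j}}{j!}.\qquad\square$$

If $\pi$ is a polynomial of degree at most $\delta$, then $f_{\delta+1}$ is a Fourier coefficient of $(f-\pi)\circ\psi$ on the unit circle. Thus $\max_\Omega|f-\pi|\ge|f_{\delta+1}|$. Best polynomial approximation on $\Omega$ therefore cannot improve the order of (4.1).

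Convexity enters through a classical fact.

**Lemma 4.2.** *If $\zeta\in\Omega$ and $|w|>1$, then $\operatorname{Re}\dfrac{\psi(w)-\zeta}{w\psi'(w)}\ge0$.*

*Proof.* For $s\ge1$, dilation by $s$ about $\zeta$ maps $\mathbb C\setminus\Omega$ into itself. Schwarz's lemma at infinity gives $|\phi(\zeta+s(\psi(w)-\zeta))|\ge|w|$, with equality at $s=1$. Differentiate the logarithm of the left side at $s=1$. $\square$

### 4.2. The set $\Lambda$

Let $\Lambda$ be the closure of the set of spectral radii of finite simple undirected graphs, and put $\lambda^*=\sqrt{2+\sqrt5}=2.058\ldots$. The following results are also discussed in [12].

**Theorem 4.3** (Smith [20], Hoffman [11], Shearer [19]).

1. *The spectral radii below $2$ are the numbers $2\cos(\pi/n)$, $n\ge2$.*
2. *The limit points of spectral radii below $\lambda^*$ are the numbers $y_n^{1/2}+y_n^{-1/2}$, $n\ge1$, where $y_n$ is the positive root of $y^{n+1}=1+y+\dots+y^{n-1}$.*
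3. *Every $\lambda\ge\lambda^*$ is a limit point of spectral radii.*

In particular $\Lambda\cap(-\infty,1)=\{0\}$, and $\Lambda\cap[0,\lambda^*)$ is countable.

Below we identify a graph with its adjacency matrix. We also use Schur's test: if $H\ge0$ is symmetric and $Hx\le\lambda x$ for some positive vector $x$, then $\|H\|\le\lambda$.

**Lemma 4.4.** *For every positive $\lambda\in\Lambda$ there is a connected simple graph $H$, finite or countable and of bounded degree, with a positive unit vector $x\in\ell^2$ such that $Hx=\lambda x$. In particular $\|H\|=\lambda$.*

The graphs are those of [11, 19], and the case $\lambda>\lambda^*$ follows from [17, Section 19]. We include a short proof.

*Proof.* If $\lambda$ is the spectral radius of a finite graph, take a suitable component. This covers $\lambda\le2$. Otherwise write $\lambda=\theta+1/\theta$ with $\theta=e^\omega>1$, and put $y=\theta^2$.

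Suppose $y=y_n$ with $n\ge2$. Attach a leaf, a ray and a path of $n$ nodes to a central node. Put the value $1$ at the center and $1/\lambda$ at the leaf. Put $\theta^{-j}$ at the $j$th node of the ray, and $\sinh((n+1-j)\omega)/\sinh((n+1)\omega)$ at the $j$th node of the path. The eigenvalue equation holds away from the center. At the center it reduces to $y^{n+1}(y-1)=y^n-1$, which is true. For $\lambda=\lambda^*$, replace the path by a second ray. The equation at the center becomes $y^2=y+1$, which is again true.

It remains to treat $\lambda>\lambda^*$, that is, $y^2>y+1$. This inequality is equivalent to each of
$$\beta:=\frac1\theta+\frac1\lambda<\theta,\qquad \eta:=\frac2\beta-\lambda+\frac1\lambda>0 .$$
Take a ray with nodes $0,1,2,\dots$ and attach $m_j$ leaves to node $j$. Put $x_j$ at node $j$ and $x_j/\lambda$ at its leaves, where $x_{-1}=0$, $x_0=1$ and
$$x_{j+1}=(\lambda-m_j/\lambda)x_j-x_{j-1}.$$
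This is an eigenvector. Choose $m_j$ to be the largest integer for which $x_{j+1}\ge x_j/\theta$. By induction, $0\le m_j\le\lambda^2$ and $x_j/\theta\le x_{j+1}<\beta x_j$.

The numbers $Q_j=(x_{j+1}-x_j/\theta)(\theta x_j-x_{j+1})$ are nonnegative, and the recurrence gives
$$Q_{j-1}-Q_j=(x_{j-1}-x_{j+1})\,m_jx_j/\lambda .$$
If $j\ge1$ and $m_j\ge1$, then
$$x_{j-1}-x_{j+1}=2x_{j-1}-(\lambda-m_j/\lambda)x_j\ge\eta x_j.$$
Summing over $j$ yields $\sum m_jx_j^2<\infty$, and hence $(m_jx_j)\in\ell^2$.

Finally, $g_j=\theta x_j-x_{j+1}$ satisfies $g_j=g_{j-1}/\theta+m_jx_j/\lambda$. Young's convolution inequality gives $(g_j)\in\ell^2$. Since $g_j\ge(\theta-\beta)x_j$, the eigenvector is square summable. $\square$

## 5. Main results

### 5.1. An arithmetic obstruction

We first reduce the variation to one row and one column of the unperturbed resolvent. Put $W_n=|(\tilde A^n-A^n)_{k\ell}|$.

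**Lemma 5.1.** *Let $\mathcal F(A)\cup\mathcal F(\tilde A)\subset\Omega$, $z>a$ and $R=(zI-A)^{-1}$. Then $W_n=0$ for $n\le d_G(k,S)+d_G(T,\ell)$, and*
$$\sum_{n\ge0}W_nz^{-n-1}\le\Bigl(4a+\frac{16a^2}{z-a}\Bigr)\|P_SR^Te_k\|\,\|P_TRe_\ell\| .$$

*Proof.* Let $E=\tilde A-A=P_SEP_T$ and $\tilde R=(zI-\tilde A)^{-1}$. Expanding $\tilde R-R=R(E+E\tilde RE)R$ in powers of $1/z$ gives
$$\tilde A^n-A^n=\sum_{i+j=n-1}A^iEA^j+\sum_{i+m+j=n-2}A^iE\tilde A^mEA^j .$$
A term contributes to the $(k,\ell)$ entry only if $i\ge d_G(k,S)$ and $j\ge d_G(T,\ell)$. This proves the first claim.

Taking entrywise absolute values, we bound the series by the $(k,\ell)$ entry of $RP_S(|E|+|E|\tilde R|E|)P_TR$. Now use $|E|\le A+\tilde A$ and (2.1). $\square$

The next lemma is where zero-one entries matter.

**Lemma 5.2.** *Let $B$ be a square zero-one matrix, $c\in\mathbb R$ and $0<\varepsilon<1$. Suppose a unit vector $x\ge0$ satisfies $\|Bx-cx\|\le\varepsilon$ and $\|B^Tx-cx\|\le\varepsilon$. Then*
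$$\operatorname{dist}(c,\Lambda)\le(2|c|+1)\varepsilon^{2/3}.$$

*Proof.* The matrix $H=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$ is a simple graph, and $y=(x,x)/\sqrt2$ satisfies $\|Hy-cy\|\le\varepsilon$. Put $\eta=\varepsilon^{2/3}$ and
$$U=\{i: y_i>0,\ (Hy)_i\le(c+\eta)y_i\}.$$
Write $y=y'+y''$ with $y'=P_Uy$. Outside $U$ we have $\eta y_i\le|(Hy-cy)_i|$. Thus $\|y''\|\le\varepsilon^{1/3}<1$, and $U$ is not empty.

Let $\rho_U\in\Lambda$ be the spectral radius of the subgraph induced on $U$. Schur's test gives $\rho_U\le c+\eta$. On the other hand, $y''^THy''\ge0$ and $\|y'-y''\|=1$, so
$$\rho_U\ge y'^THy'\ge(y'-y'')^THy\ge c\,(1-2\|y''\|^2)-\varepsilon\ge c-(2|c|+1)\eta .\qquad\square$$

Call an integer-valued function $h$ on the nodes a *level function* if $h(i)\le h(j)+1$ for every edge $i\to j$. For $p\ge-1$, let $A_p$ be the zero-one matrix of the edges with $h(j)-h(i)=p$. With $D_w=\operatorname{diag}(w^{h(i)})$, we have
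$$A(w):=D_wAD_w^{-1}=\sum_{p\ge-1}A_pw^{-p}.$$
This finite sum has the same form as $\psi$. We now show that $A(t)$ cannot act like $\psi(t)$ on a nonnegative vector unless every $A_p$ acts like $c_p$.

**Lemma 5.3.** *Suppose $c_p\notin\Lambda$ for some $p\ge-1$, and let $t_0>1$. There is $\varepsilon_0>0$, depending only on $\Omega$ and $t_0$, such that*
$$\|(\psi(t)I-A(t))x\|\ge\varepsilon_0\,t\,\psi'(t)\,\|x\|$$
*for every network with $\mathcal F(A)\subset\Omega$, every level function, every $t\ge t_0$ and every $x\ge0$.*

*Proof.* The function
$$F(w)=\frac{\psi(w)I-A(w)}{w\psi'(w)}=\sum_{j\ge0}F_jw^{-j}$$
is analytic in $|w|>1$, including infinity, and the matrices $F_j$ are real.

*Step 1: $K(w)=F(w)+F(w)^*$ is positive semidefinite.* Fix a complex unit vector $y$ and $r>1$. For $|w|=1$, the matrix $A(w)$ is unitarily similar to $A$, so $y^*A(w)y\in\Omega$. By Lemma 4.2, the function
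$$\frac{\psi(rw)-y^*A(w)y}{rw\,\psi'(rw)}$$
has nonnegative real part on $|w|=1$. It is analytic on $|w|\ge1$, including infinity, so the same holds for $|w|>1$. Let $r\downarrow1$.

*Step 2: coefficient bounds.* Put
$$M=K(\infty)=F_0+F_0^T=2I-(A_{-1}+A_{-1}^T)/c_{-1}.$$
By Step 1, the largest eigenvalue of $A_{-1}+A_{-1}^T$ is at most $2c_{-1}$. This matrix is nonnegative, so its norm is at most $2c_{-1}$. Hence $\|M\|\le4$.

On the circle $|w|=r$, the mean of $K(w)$ is $M$, and the mean of $w^jK(w)$ is $F_j$ for $j\ge1$. Apply the Cauchy–Schwarz inequality, first to the form $K(w)$ and then to the mean, and let $r\downarrow1$. This gives $|y^TF_jx|^2\le(y^TMy)(x^TMx)$ for all real $x,y$. Therefore
$$\|Mx\|,\ \|F_jx\|,\ \|F_j^Tx\|\le2(x^TMx)^{1/2}\qquad(j\ge1). \tag{5.1}$$

*Step 3: rigidity.* Let $x\ge0$ be a unit vector, let $t\ge t_0$, and suppose $\|F(t)x\|\le\varepsilon$ with $0<\varepsilon\le1$. Harnack's inequality for the nonnegative harmonic function $x^TK(w)x$ gives
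$$x^TMx\le\frac{t+1}{t-1}\,x^TK(t)x\le2\,\frac{t_0+1}{t_0-1}\,\varepsilon .$$
All the norms in (5.1) are thus $O(\sqrt\varepsilon)$, uniformly in $j$. So are the norms of
$$F_0x=F(t)x-\sum_{j\ge1}t^{-j}F_jx\qquad\text{and}\qquad F_0^Tx=Mx-F_0x .$$
Comparing coefficients in $\psi(w)I-A(w)=w\psi'(w)F(w)$, we find
$$A_p-c_pI=\sum_{m=-1}^{p}m\,c_mF_{p-m}.$$
Hence $\|A_px-c_px\|$ and $\|A_p^Tx-c_px\|$ are at most $C\sqrt\varepsilon$, where $C$ depends only on $\Omega$, $p$ and $t_0$. Since $\Lambda$ is closed, $\operatorname{dist}(c_p,\Lambda)>0$. Lemma 5.2 now bounds $\varepsilon$ from below by a positive constant. $\square$

**Theorem 5.4.** *If some Laurent coefficient of $\psi$ is not in $\Lambda$, then (4.1) is exponentially loose for $\exp$ and for every $r_\alpha$ with $0<\alpha<1/a$.*

*Proof.* Fix $t_0>1$, and choose constants with $0<\beta_0\le\psi'\le\beta_1$ on $[t_0,\infty)$. Put $\eta=\varepsilon_0\beta_0/(2\beta_1)$. For $\tau\ge t_0$, let $z=\psi(\tau)$ and $t=(1+\eta)\tau$. Then $0\le\psi(t)-z\le\varepsilon_0\beta_0\tau/2$, so Lemma 5.3 gives
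$$\|(zI-A(t))x\|\ge\tfrac12\varepsilon_0\beta_0\tau\|x\|\qquad(x\ge0). \tag{5.2}$$

Let $R=(zI-A)^{-1}$ and $d=d_G(T,\ell)$. If $d=\infty$, then $P_TRe_\ell=0$. Otherwise use the level function $h(i)=\min\{d_G(i,\ell),d\}$. The vector $x=D_tRe_\ell$ is nonnegative and satisfies $(zI-A(t))x=e_\ell$. Since $h=d$ on $T$, (5.2) yields
$$\|P_TRe_\ell\|\le t^{-d}\|x\|\le\frac{2}{\varepsilon_0\beta_0\tau}\,t^{-d}.$$
The same argument for $A^T$, which has the same field of values, bounds $\|P_SR^Te_k\|$. By Lemma 5.1, whenever $d_G(k,S)+d_G(T,\ell)\ge\delta$ we have
$$\sum_{n>\delta}W_nz^{-n-1}\le C\,\tau^{-\delta-2}(1+\eta)^{-\delta}, \tag{5.3}$$
with $C$ independent of $\tau\ge t_0$.

For $r_\alpha$, take $z=1/\alpha$ and $t_0=\tau=\phi(z)$. The variation is at most $z$ times the left side of (5.3).

For $\exp$, take $t_0=2$ and $z=\delta+2$, with $\delta$ large. For $n>\delta$ we have $n!\ge(\delta+1)!\,z^{n-\delta-1}$. Thus the variation is at most
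$$\sum_{n>\delta}\frac{W_n}{n!}\le\frac{C}{(\delta+1)!}\Bigl(\frac z\tau\Bigr)^{\delta+2}(1+\eta)^{-\delta}.$$
Since $z=c_{-1}\tau+O(1)$, we have $(z/\tau)^{\delta+2}=O(c_{-1}^{\,\delta})$.

In both cases Lemma 4.1 gives $\Delta_\delta=O\bigl((1+\eta)^{-\delta}\mathcal B_\delta\bigr)$. $\square$

### 5.2. Intervals and disks: one edge attains the bound

**Theorem 5.5.** *Let $\lambda>0$, and let $\Omega$ be the interval $[-2\lambda,2\lambda]$ or the disk $|\zeta|\le\lambda$. Let $f$ be $\exp$ or $r_\alpha$ with $0<\alpha<1/a$.*

1. *If $\lambda\notin\Lambda$, then (4.1) is exponentially loose.*
2. *If $\lambda\in\Lambda$, then (4.1) is sharp. For every large $\delta$, a fixed fraction of $\mathcal B_\delta$ is attained by inserting one edge, undirected in the case of the interval. When $\delta$ is even, one may take $k=\ell$.*

*Proof.* We have $\psi(w)=\lambda(w+\gamma/w)$, with $\gamma=1$ for the interval and $\gamma=0$ for the disk. Part 1 follows from Theorem 5.4.

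For part 2, take $H$ and $x$ from Lemma 4.4, and note that $\lambda\ge1$. We build possibly infinite graphs first and truncate them at the end.

*The networks.* Put $d_1=\lfloor\delta/2\rfloor$, $d_2=\lceil\delta/2\rceil$ and $n=2d_2+1$. Let $Z$ be the $n\times n$ matrix with $Z_{i,i+1}=1$, $Z_{i+1,i}=\gamma$ and zeros elsewhere. Set $A=Z\otimes H$. Its nodes are pairs $(i,u)$, and we call $i$ the layer.

Fix adjacent nodes $v,v'$ of $H$. For $i=1,2$, let $u_i=v$ if $d_i$ is even and $u_i=v'$ if $d_i$ is odd. Define
$$k=(n-d_1,v),\qquad \ell=(1+d_2,v),\qquad s=(n,u_1),\qquad t=(1,u_2).$$
Obtain $\tilde A$ by inserting the edge $s\to t$, together with its reverse if $\gamma=1$.

If $\delta$ is even, then $k=\ell$. Each edge of $G$ changes the layer by one, and $S,T\subset\{s,t\}$. Hence $d_G(k,S)\ge d_1$ and $d_G(T,\ell)\ge d_2$.

*Fields of values.* We have $(\tilde A+\tilde A^T)/2=(1+\gamma)Y/2$, where $Y$ is the undirected graph underlying $\tilde G$. The vector $X(i,u)=x_u$ satisfies $YX\le2\lambda X$. This is clear in the inner layers. At a node $(i,u)$ of an end layer, the old edges contribute $\lambda x_u$. The new edge contributes at most $\lambda x_u$, because $u_1$ and $u_2$ are equal or adjacent and $\lambda\ge1$.

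Schur's test gives $\nu(A)\le\nu(\tilde A)\le(1+\gamma)\lambda$. Both matrices are symmetric when $\gamma=1$. In either case both fields of values lie in $\Omega$.

*Counting walks.* For even $j$, the matrix $H^j$ is positive semidefinite with eigenvector $x$, so $(H^j)_{vv}\ge x_v^2\lambda^j$. For odd $j$, we have $(H^j)_{vv'}\ge(H^{j-1})_{vv}$. Put $\sigma=x_v^2/\lambda$ and $Q=\lambda Z$. By the choice of parities, for all $j\ge0$,
$$(A^j)_{ks}\ge\sigma\,(Q^j)_{n-d_1,\,n},\qquad (A^j)_{t\ell}\ge\sigma\,(Q^j)_{1,\,1+d_2}.$$
Counting only the walks that use the new edge once, from $s$ to $t$, we get
$$(\tilde A^m-A^m)_{k\ell}\ge\sum_{i+j=m-1}(A^i)_{ks}(A^j)_{t\ell}.$$

For $\exp$, the term $i=d_1$, $j=d_2$ shows that the variation is at least $\sigma^2\lambda^\delta/(\delta+1)!$.

For $r_\alpha$, write $z=1/\alpha=\lambda(\tau+\gamma/\tau)$ with $\tau>1$. The variation is at least
$$z\sigma^2\,(zI-Q)^{-1}_{n-d_1,\,n}\,(zI-Q)^{-1}_{1,\,1+d_2}.$$
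The leading principal minors of $zI-Q$ are $\chi_j=(\lambda\tau)^j(1+\xi+\dots+\xi^j)$, where $\xi=\gamma\tau^{-2}$. By Cramer's rule,
$$(zI-Q)^{-1}_{n-d,\,n}=(zI-Q)^{-1}_{1,\,1+d}=\frac{\lambda^d\chi_{n-d-1}}{\chi_n}\ge\frac{1-\xi}{\lambda}\,\tau^{-d-1}.$$
So the variation is at least a constant times $\tau^{-\delta}$. By Lemma 4.1, both lower bounds have the order of $\mathcal B_\delta$.

*Truncation.* Pass to finite induced subgraphs containing $k,\ell,s,t$. Fields of values can only shrink, and distances can only grow. The variation is a positively weighted count of the walks through the new edge, so a large enough subgraph retains half of it. $\square$

Theorem 5.3 of [16] states that, for $\tau>1$ with $f$ analytic on and inside the curve $\psi(\{|w|=\tau\})$,
$$\Delta_\delta(f,\Omega)\le\frac2\pi\,\mu_\tau(f)\,\frac{\tau}{\tau-1}\,\tau^{-(\delta+c)},\qquad \mu_\tau(f)=\int_{|w|=\tau}|f(\psi(w))|\,|dw|, \tag{5.4}$$
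with $c=2$. The conclusion of [16] asks for a value $c>2$.

**Corollary 5.6.** *Let $f=\exp$, let $\Omega$ be as in Theorem 5.5, and let $c>2$. If $\lambda\notin\Lambda$, then (5.4) holds for all sufficiently large $\delta$ and all $\tau>1$. If $\lambda\in\Lambda$, it fails for all sufficiently large $\delta$ at $\tau=\delta/\lambda$, even if its right side is multiplied by any fixed constant.*

*Proof.* Put $j=\delta+\lceil c\rceil-1$. Cauchy's estimate gives
$$\mu_\tau(f)\,\tau^{-(\delta+c)}\ge\mu_\tau(f)\,\tau^{-j-1}\ge2\pi|f_j|.$$
By Lemma 4.1 and its proof, $|f_j|$ is smaller than $\mathcal B_\delta$ by at most a power of $\delta$. The first claim follows from part 1 of Theorem 5.5.

For $\tau=\delta/\lambda$ we have
$$\mu_\tau(\exp)=\tau\int_{-\pi}^{\pi}e^{(\delta+\gamma\lambda^2/\delta)\cos\vartheta}\,d\vartheta=O(\delta^{1/2}e^\delta).$$
The right side of (5.4) is then $O(\delta^{1/2-c}(e\lambda/\delta)^\delta)$. If $\lambda\in\Lambda$, part 2 and Stirling's formula give $\Delta_\delta\asymp\delta^{-3/2}(e\lambda/\delta)^\delta$. $\square$

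### 5.3. General convex sets

By Theorem 5.4, sharpness requires $\psi$ to be a Laurent polynomial with coefficients in $\Lambda$. To prove a converse, we realize these coefficients as Perron eigenvalues of graphs with a common Perron vector. In this subsection the perturbation removes all edges across a cut.

**Lemma 5.7.** *Let $\psi$ be a Laurent polynomial. Let $B(w)=\sum_{p\ge-1}B_pw^{-p}$ be a finite sum, where the $B_p$ are simple graphs of bounded degree on a common finite or countable set $U$. Suppose that*

1. *some positive unit vector $x\in\ell^2(U)$ satisfies $B_px=c_px$ for all $p$;*
2. *$y^*B(w)y\in\Omega$ for all unit vectors $y$ and all $|w|=1$.*

*Then (4.1) is sharp for $\exp$ and for every $r_\alpha$ with $0<\alpha<1/a$.*

*Proof.* Let $\mathbf A$ be the zero-one matrix on $\mathbb Z\times U$ whose block $(i,j)$ is $B_{i-j}$, with $B_p=0$ for $p<-1$. Let $Y=(y_j)$ be a finitely supported unit vector, and put $\hat y(w)=\sum y_jw^{-j}$. Then $Y^*\mathbf AY$ is the mean of $\hat y(w)^*B(w)\hat y(w)$ over the unit circle, so it lies in $\Omega$. Every finite principal submatrix of $\mathbf A$ therefore has its field of values in $\Omega$.

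Let $M\ge0$ be the block $(0,\delta+1)$ of $f(\mathbf A)$. It is the coefficient of $w^{\delta+1}$ in $f(B(w))$. The series converge because $\sum\|B_p\|=\sum c_p=a$. By the first hypothesis, $Mx=M^Tx=f_{\delta+1}x$.

Fix a finite set $U_0$ such that $x'=P_{U_0}x$ and $x''=x-x'$ satisfy $\|x''\|^2\le1/4$. Then
$$x'^TMx'=f_{\delta+1}(1-2\|x''\|^2)+x''^TMx''\ge f_{\delta+1}/2 .$$
The sum of the entries of $x'$ is at most $|U_0|^{1/2}$. Hence $M_{uv}\ge f_{\delta+1}/(2|U_0|)$ for some $u,v\in U_0$.

Put $k=(0,u)$ and $\ell=(\delta+1,v)$. Choose a finite principal submatrix $\tilde A$ of $\mathbf A$ with $f(\tilde A)_{k\ell}\ge M_{uv}/2$. Fix any $j$ with $0\le j\le\delta$. Obtain $A$ by deleting all edges, in both directions, between the layers $\le j$ and the layers $>j$. Then $A$ is a direct sum of two principal submatrices, so $\mathcal F(A)\subset\Omega$ and $f(A)_{k\ell}=0$.

An edge raises the layer by at most one. Thus $S$ lies in the layers $\ge j$, the set $T$ lies in the layers $\le j+1$, and
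$$d_G(k,S)+d_G(T,\ell)\ge j+(\delta-j)=\delta.$$
We conclude that $\Delta_\delta\ge f_{\delta+1}/(4|U_0|)$, and Lemma 4.1 applies. $\square$

**Theorem 5.8.** *Suppose that $0$ lies in the relative interior of $\Omega$. For the dilate $s\Omega$, let $f$ be $\exp$ or $r_\alpha$ with $0<\alpha<1/(sa)$.*

1. *If $\psi$ is a Laurent polynomial with nonnegative coefficients, there is $s_0=s_0(\Omega)$ such that (4.1) is sharp on $s\Omega$ for every real $s\ge s_0$.*
2. *Otherwise (4.1) is exponentially loose on $s\Omega$ for every $s>0$.*

*Proof.* The conformal map of $s\Omega$ is $s\psi$. In case 2, some coefficient is negative, or infinitely many are nonzero and tend to $0$. Since $\Lambda\cap(-\infty,1)=\{0\}$, Theorem 5.4 applies.

In case 1, write $\psi=\sum_{i=1}^n\gamma_ib_i$ with $\gamma_i>0$, where the $b_i$ are the monomials occurring in $\psi$. If $\Omega$ is a segment, $w$ and $w^{-1}$ have equal coefficients, and we merge them into the single function $w+w^{-1}$. By the hypothesis on $0$, there is a positive integer $L$ such that
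$$\sum_i\beta_ib_i(w)\in\Omega\qquad\text{for }|w|=1\text{ and all real }|\beta_i|\le1/L. \tag{5.5}$$

*Splitting off an integer part.* Put $q_0=\sum_i\lfloor L\gamma_i\rfloor b_i$, and $q_j=q_0+b_j$ for $1\le j\le n$. Each $q_j$ has nonnegative integer coefficients $q_{ji}$. Moreover $q_j=L(\psi-g_j)$, where $g_j$ has the form (5.5).

Given $s$, choose $\lambda_1,\dots,\lambda_n\in[3,4)$ with $s\gamma_j-\lambda_j\in\mathbb Z$. Then choose $\lambda_0\in[3,4)$ with $\lambda_0+\dots+\lambda_n\in\mathbb Z$. We obtain
$$s\psi=\sum_{i=1}^nu_ib_i+\sum_{j=0}^n\lambda_jq_j, \tag{5.6}$$
with integers $u_i=s\gamma_i+O(1)$, which are positive for large $s$. Each $\lambda_j$ is in $\Lambda$. Let $H_j$ and $x^{(j)}$ be the graph and vector given by Lemma 4.4.

*The graphs.* Let $\Gamma=\mathbb Z_2^m$ have order $N=O(s)$, larger than all the $u_i$ and $q_{ji}$. All Cayley graphs on $\Gamma$ are undirected and are diagonalized by the characters of $\Gamma$. Let $C_{ji}$ be any simple Cayley graph of degree $q_{ji}$.

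Let $C_i$ be a simple Cayley graph of degree $u_i$ whose eigenvalues at nontrivial characters have modulus at most $1+\sqrt{2N\log(2N)}$. To see that one exists, choose the $u_i$ generators at random from $\Gamma\setminus\{0\}$. Each such eigenvalue has mean in $[-1,0]$. By Hoeffding's inequality for sampling without replacement [10], it deviates from its mean by more than $\sqrt{2N\log(2N)}$ with probability at most $1/N$. There are only $N-1$ nontrivial characters.

Let $U$ be the product of $\Gamma$ and the node sets of $H_0,\dots,H_n$. Define
$$B^{(i)}=C_i\otimes I+\sum_{j=0}^nC_{ji}\otimes H_j,\qquad B(w)=\sum_{i=1}^n b_i(w)B^{(i)},$$
where $H_j$ acts on its own factor. The summands of $B^{(i)}$ have disjoint supports, so $B^{(i)}$ is a simple graph. By (5.6), the vector $\mathbb 1\otimes x^{(0)}\otimes\dots\otimes x^{(n)}$ is an eigenvector of $B^{(i)}$ with eigenvalue $s\gamma_i$. After normalization, this is the first hypothesis of Lemma 5.7 for $s\Omega$.

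*Fields of values.* The characters split $B(w)$ into an orthogonal direct sum. By convexity it suffices to consider a unit vector $y$ in one summand. Put $\mu_j=\lambda_j-y^*H_jy\in[0,8]$.

For a nontrivial character, $y^*B(w)y$ is a real combination of the $b_i(w)$ with coefficients $O(\sqrt{s\log s})$. For large $s$ it lies in $s\Omega$ by (5.5).

For the trivial character, (5.6) gives
$$y^*B(w)y=s\psi(w)-\sum_j\mu_jq_j(w)=\Bigl(s-L\sum_j\mu_j\Bigr)\psi(w)+\sum_jL\mu_j\,g_j(w).$$
If $s\ge8L(n+1)$, this is $s$ times a convex combination of points of $\Omega$. Lemma 5.7 completes the proof. $\square$

## 6. Examples

Here $f$ is the exponential or a resolvent with $0<\alpha<1/a$, as before.

**Undirected networks.** For $\Omega=[-\rho,\rho]$ with $0<\rho<4$, the bound is sharp exactly at
$$\rho=4\cos(\pi/n),\ n\ge3,\qquad\text{that is,}\qquad \rho=2,\ 2.828\ldots,\ 3.236\ldots,\ 3.464\ldots,\ \dots$$
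It is sharp at $\rho=4$, at countably many points between $4$ and $2\lambda^*=4.116\ldots$, and at every $\rho\ge2\lambda^*$. Among the integers $\rho\ge2$, the only one at which it is exponentially loose is $3$.

**Ellipses.** A horizontal ellipse with real center $c$ and semi-axes $a_1\ge a_2>0$ has
$$\psi(w)=\frac{a_1+a_2}2\,w+c+\frac{a_1-a_2}2\,w^{-1}.$$
Suppose it contains $0$ in its interior. By Theorem 5.8, the bound is sharp on all large dilates if $c\ge0$, and on none if $c<0$. The same holds for a real interval with midpoint $c$ that has $0$ as an inner point.

**Polygons.** For a polygon with nonempty interior, the Schwarz–Christoffel formula gives $\psi'(w)=c_{-1}\prod_j(1-w_j/w)^{\beta_j}$ with $0<\beta_j<1$. This is not a Laurent polynomial, so Theorem 5.4 shows that the bound is exponentially loose at every scale. Examples are the rectangles given by the extreme eigenvalues of the symmetric and skew-symmetric parts of a matrix, and the field of values of a directed cycle of length at least three.

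## 7. Conclusion

For the exponential and the resolvent of unweighted networks, we have determined when the stability bound of [16] has the right order on centered intervals, on centered disks, and on large dilates of any set $\Omega$ with $0$ in its relative interior. In each of these cases it is either correct up to a constant or too large by an exponential factor. In particular, on undirected networks with spectral radius bound $\rho\ge2\sqrt{2+\sqrt5}$, an estimate of smaller order must use more information than $\rho$ and $\delta$.

Three matters remain open. In the loose cases we prove an exponential gain but do not identify the optimal rate, even for $\rho=3$. For general $\Omega$ at small scales, we do not know a complete criterion. Finally, our results do not cover the degree-normalized matrices also treated in [16], whose entries are not zero or one.
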